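# The Distribution of Individual Treatment Effects with Continuous Covariates: Loss of the Root-n Rate, Minimax Estimation, and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nonseparable triangular model with a binary treatment, a binary instrument and discrete covariates, Ma, Marmer, and Yu (2023, 2025) show that the density and the distribution function of the individual treatment effect (ITE) can be estimated at the same rates as if the ITEs were observed. This paper shows that with continuous covariates both conclusions fail, for every estimator, on an open set of smooth models. The deciding feature is whether some conditional quantile treatment effect curve is tangent to the level of interest. If so, the minimax rate for the distribution function is $\sqrt{\log n/n}$ at a point and $\log n/\sqrt n$ on an interval, and the rate for the density is polynomially slower than with observed ITEs. We find the exact asymptotic minimax risk at a point. One plug-in estimator attains all the rates, with or without tangency, and its bootstrap confidence bands are valid in both cases.

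## 1 Introduction

Program evaluation often asks how many people gain from a treatment and how the gains are distributed (Heckman, Smith, and Clements, 1997). Vuong and Xu (2017, VX) identify individual treatment effects (ITEs) in a triangular model with a binary instrument under rank invariance, and Feng, Vuong, and Xu (2020, FVX) estimate them. Ma, Marmer, and Yu (2023, MMY) prove that the FVX density estimator converges as fast as an infeasible estimator based on the true ITEs, although its variance is larger. Ma, Marmer, and Yu (2025) obtain a root-$n$ functional central limit theorem for the cumulative distribution function (CDF).

These results require covariates with finite support, so variables such as income and age must be grouped. FVX suggest that continuous covariates can be handled by smoothing. However, the variance formula in MMY points to an obstacle. It contains the inverse cube of the slope of the ITE in the unobserved rank, and so it explodes at the stationary values of a conditional quantile treatment effect (QTE) curve. With finitely many curves, those values form a null set. With a continuous covariate, they typically fill an interval as soon as one curve is non-monotone. We call them *folded* levels.

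We first determine the minimax rates for the CDF and the density, pointwise and uniformly, at generic levels and for any number of continuous covariates. At unfolded levels, the CDF has the root-$n$ rate and the density has the usual one-dimensional rate. At folded levels, all four rates are slower. In particular, if zero is a folded level, the proportion who benefit cannot be estimated at the root-$n$ rate. This happens with a strong instrument, with overlap, and even in a randomized experiment.

Second, we find the exact local asymptotic minimax risk for the CDF at a point. At a folded level, it depends only on the smoothness and on an explicit integral over the points of tangency. It is attained by plugging an ordinary projection estimator of the data density into the identification formula.

Third, we show that the nonparametric bootstrap gives uniform confidence bands (UCBs) for the CDF and the density, with polynomially small coverage error. The researcher need not know whether there is a fold.

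The paper also relates to work on irregular functionals (e.g., Khan and Tamer, 2010). Chernozhukov, Fernández-Val, and Luo (2018) differentiate the distribution of an effect by integrating over a level set, as we do. Their inference requires a functional limit theorem for the first stage, which holds in linear quantile regression but not in our setting. For the distribution of a nonparametric conditional *average* effect of smoothness $s$, Chen and Gao (2026) obtain the rate $n^{-s/(2s+1)}$; see also Munch and Gerds (2026). The ITE behaves differently because quantile estimates pool information along the rank. Only the part of the level set that runs parallel to the rank axis causes irregularity.

The rate $\sqrt{\log n/n}$, with a constant that depends on smoothness, is known from Wicksell's problem (Groeneboom and Jongbloed, 1995; Golubev and Levit, 1998). There, an inverse square root kernel is part of the observation scheme. Here it is produced by an unknown fold, through the mechanism that makes the mean squared light intensity diverge logarithmically at optical caustics (Berry, 1977). Our bias calculation uses the orthogonality property of series estimators (Newey, 1994).

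Section 2 describes the model and the estimator. Section 3 gives the rates and the limit distribution, and Section 4 the confidence bands. All proofs are in the appendices.

## 2 Model and the plug-in estimator

The outcome $Y$ and the treatment $D$ satisfy
$$
Y=g_D(X,\epsilon),\qquad D=\mathbb 1(\eta\le \vartheta(Z,X)).\tag{1}
$$
The covariates $X\in[0,1]^k$, $k\ge1$, have a density $f_X$. The instrument $Z\in\{0,1\}$ is independent of $(\epsilon,\eta)$ given $X$, and $\vartheta(0,x)<\vartheta(1,x)$. Each $g_d(x,\cdot)$ is continuous and strictly increasing, and $\epsilon$ is normalized to be uniform on $[0,1]$ given $X$.

The ITE is $\Delta(X,\epsilon)$, where $\Delta:=g_1-g_0$ is defined on $\mathcal Q:=[0,1]^{k+1}$. The function $\Delta(x,\cdot)$ is the conditional QTE curve. Our targets are
$$
F(v):=\int_{\mathcal Q}\mathbb 1(\Delta(x,e)\le v)f_X(x)\,dx\,de,\qquad f:=F'.\tag{2}
$$
We also write $F^{(0)}:=F$ and $F^{(1)}:=f$. The proportion who benefit is $1-F(0)$.

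As in FVX and MMY, the support boundaries $\underline y_d(x):=g_d(x,0)$ and $\overline y_d(x):=g_d(x,1)$ are taken as known. Write $g_d=\underline y_d+(\overline y_d-\underline y_d)\gamma_d$, and let $T:=\gamma_D(X,\epsilon)\in[0,1]$ be the rescaled outcome. The observation $W:=(X,T,D,Z)$ has density $p=(p_{dz}(x,t))$ on $\mathcal W:=\mathcal Q\times\{0,1\}^2$. With $d':=1-d$, define
$$
N_{dz}(x,t):=\int_0^t p_{dz}(x,t')\,dt',\quad q_z(x):=\sum_dN_{dz}(x,1),\quad \pi_z:=\frac{q_z}{f_X},\quad \zeta_d:=\frac{p_{dd}}{q_d}-\frac{p_{dd'}}{q_{d'}} .
$$
Thus $f_X=q_0+q_1$, and $\zeta_0,\zeta_1$ are the outcome subdensities of the compliers. The model implies the restrictions of Chernozhukov and Hansen (2005):
$$
\sum_d N_{dz}(x,\gamma_d(x,e))=e\,q_z(x),\qquad z=0,1.\tag{3}
$$

When $\zeta_0,\zeta_1>0$, this system can be solved as in VX. Dividing by $q_z$ and subtracting gives $\int_0^{\gamma_0}\zeta_0\,dt=\int_0^{\gamma_1}\zeta_1\,dt=:u$. This defines an increasing curve from $(0,0)$ to $(1,1)$, along which
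$$
\frac{de}{du}=1+\frac{p_{01}}{q_1\zeta_0}(x,\gamma_0)+\frac{p_{10}}{q_0\zeta_1}(x,\gamma_1)>0.\tag{4}
$$
Hence (3) has a unique solution, and (2) defines functionals $F_p$ and $f_p$. The solution also exists for any continuous function uniformly close to $p$, even one that is slightly negative.

Conversely, every continuous density with $q_z,\zeta_d>0$ is generated by a model (1). To see this, use the three terms in (4), divided by their sum, as the shares of compliers, never-takers and always-takers at $(x,e)$.

Given i.i.d. data $W_1,\dots,W_n$, the estimators are
$$
\widehat p:=\frac1n\sum_{i=1}^nK_h(\cdot,W_i),\qquad \widehat F:=F_{\widehat p},\qquad \widehat f:=\widehat F{}',
$$
with the kernel $K_h$ of Assumption 3 below. They are set to zero when undefined, an event of vanishing probability.

## 3 Asymptotic properties

### 3.1 Assumptions

Let $p^\circ$ denote a reference data generating process (DGP), and let $C^s$ be the Hölder space of order $s$.

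**Assumption 1 (DGP).** *(a) The functions $p^\circ_{dz}$, $\underline y_d$ and $\overline y_d$ belong to $C^s$ for some $s>k+2$. (b) Under $p^\circ$, the functions $q_z$, $\zeta_d$ and $\overline y_d-\underline y_d$ are bounded away from zero.*

One-sided and perfect compliance are allowed. Let $\mathcal P(\delta)$ be the set of probability densities with $\|p-p^\circ\|_{C^s}\le\delta$. Our results are local in this sense, so the lower bounds do not rest on a worst case far from the DGP.

Write $S:=\partial_e\Delta$, $S_e:=\partial_e^2\Delta$ and $J_j:=(\Delta,\partial_e\Delta,\dots,\partial_e^j\Delta)$. The level set and its points of tangency are
$$
M_v:=\{(x,e):\Delta(x,e)=v\},\qquad \Sigma_v:=\{(x,e)\in M_v:S(x,e)=0\}.
$$
Let $I$ be a compact interval in the range of $\Delta$, possibly a single point.

**Assumption 2 (Generic levels).** *Under $p^\circ$, for every $v\in I$: (a) If $0\le j\le k+1$ and $J_j(m)=(v,0,\dots,0)$ at $m\in\mathcal Q$, then the Jacobian of $J_j$ with respect to the coordinates of $m$ that lie in $(0,1)$ has rank $j+1$. (b) Almost every point of $\Sigma_v$, for the Hausdorff measure $\mathcal H^{k-1}$, is the only point of $\Sigma_v$ with its value of $x$.*

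For $j=k+1$, part (a) says that no such $m$ exists. For $k=1$, it says that $v$ is a regular value of $\Delta$ on the square and on its edges, is not attained at a corner, and that all tangencies are interior with $S_e\ne0$. For $k\ge2$, it allows cusps and higher singularities. These are the usual transversality conditions of singularity theory. Part (b) is used only for the constant in Theorem 2.

**Proposition 1.** *Let Assumption 1 hold. Condition (a) is preserved by small changes of $v$ and of $\Delta\in C^{k+2}$. For any $v$, conditions (a) and (b) hold for $\Delta+\sum_{i=0}^{k+2}\theta_ie^i$ for almost every $\theta\in\mathbb R^{k+3}$.*

Call $v$ *folded* if $\Sigma_v\neq\emptyset$, and *unfolded* otherwise. By Lemma 1 in Appendix A, all levels in $I$ are of the same type, and the type does not change under small perturbations of the DGP.

**Assumption 3 (Kernel).** *$K_h$ is the kernel of the $L^2$ projection $\Pi$, applied separately for each $(d,z)$, onto tensor products of the scaling functions of Cohen, Daubechies, and Vial (1993) at dyadic scale $h$. Their regularity and polynomial order exceed $s+1$.*

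We do not treat unknown supports, smoothness $s\le k+2$, or data-driven bandwidths.

### 3.2 Rates of convergence and asymptotic distribution

We begin with the linearization of $F_p$. Define the measures
$$
d\mu_v:=\frac{d\mathcal H^k}{|\nabla\Delta|}\ \text{ on }M_v,\qquad d\nu_v:=\frac{d\mathcal H^{k-1}}{\{|\nabla\Delta|^2|\nabla S|^2-(\nabla\Delta\cdot\nabla S)^2\}^{1/2}}\ \text{ on }\Sigma_v,
$$
and write $\mu_v(w):=\int w\,d\mu_v$. Then $f(v)=\mu_v(f_X)$. Let $\rho_z(x,e):=\Pr[D=1\mid Z=z,X=x,\epsilon=e]$, $z':=1-z$, and
$$
\lambda_z:=(2z-1)\,\frac{(1-\rho_{z'})\,\partial_eg_1+\rho_{z'}\,\partial_eg_0}{\pi_z(\rho_1-\rho_0)} .
$$
For a perturbation $\phi$ of $p$, put $\Xi_{dz}(x,t):=\int_0^t\phi_{dz}(x,t')\,dt'$ and
$$
\bar\phi(x):=\sum_{d,z}\Xi_{dz}(x,1),\qquad R_z\phi(x,e):=\sum_d\{\Xi_{dz}(x,\gamma_d(x,e))-e\,\Xi_{dz}(x,1)\}.
$$
Lemma 2 shows that the derivative of $F_p(v)$ in the direction $\phi$ is
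$$
L_v(\phi):=\int_{\mathcal Q}\mathbb 1(\Delta\le v)\,\bar\phi+\sum_z\mu_v(\lambda_zR_z\phi)=\int_{\mathcal W}\psi_v\phi,\tag{5}
$$
where
$$
\psi_v(W):=\Pr[\Delta\le v\mid X]+\sum_{e:\,\Delta(X,e)=v}\frac{\lambda_Z(X,e)}{|S(X,e)|}\{\mathbb 1(\epsilon\le e)-e\}.\tag{6}
$$
Here $\epsilon$ is the function of $W$ that solves $\gamma_D(X,\epsilon)=T$.

Suppose that the QTE curve has a local minimum value $\beta(x)$ that crosses $v$ as $x$ varies. The two nearby roots in (6) then have slopes of order $\sqrt{v-\beta(x)}$. The inverse of this is integrable in $x$, which is why $f(v)$ is finite. It is not square integrable, so $\psi_v$ has infinite variance. The theorems below measure the cost.

We call $\tau_n$ the *minimax rate* for an error criterion if two statements hold. The error of the plug-in estimator is $O_p(\tau_n)$ uniformly over $\mathcal P(\delta)$. Moreover, for some $c>0$ and all large $n$, every estimator has error above $c\tau_n$ with probability at least $c$ under some $p\in\mathcal P(\delta)$. Let $\|\cdot\|_I$ be the sup-norm on $I$.

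**Theorem 1.** *Suppose that Assumptions 1, 2(a) and 3 hold. For all sufficiently small $\delta>0$, the minimax rates are as follows, where $v\in I$, and $I$ has positive length in the second and fourth rows.*

| Error | Unfolded | Folded |
|---|---|---|
| $\lvert\widehat F(v)-F(v)\rvert$ | $n^{-1/2}$ | $\sqrt{\log n/n}$ |
| $\lVert\widehat F-F\rVert_I$ | $n^{-1/2}$ | $\log n/\sqrt n$ |
| $\lvert\widehat f(v)-f(v)\rvert$ | $n^{-s/(2s+1)}$ | $n^{-(s-1/2)/(2s+1)}$ |
| $\lVert\widehat f-f\rVert_I$ | $(\log n/n)^{s/(2s+1)}$ | $(\log n/n)^{(s-1/2)/(2s+1)}$ |

*In both columns, they are attained with $h\asymp n^{-1/(2s+1)}$ in the first three rows and $h\asymp(\log n/n)^{1/(2s+1)}$ in the last.*

**Remark 1.** The charts in Lemma 1 show that $f\in C^{s-1}$ near $I$. A kernel estimator based on the true ITEs therefore achieves at least the rate $n^{-(s-1)/(2s-1)}$, which is polynomially faster than the folded rate. So no estimator has the oracle rate property that MMY establish for discrete covariates. The stochastic error of $\widehat f$ at a fold has order $(nh^2)^{-1/2}$. Up to a logarithm, this is the order of the original FVX bound, which MMY showed to be loose in their setting.

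**Remark 2.** The perturbations behind the folded lower bounds leave the distribution of $(X,Z)$ unchanged and preserve perfect compliance. Those bounds therefore apply to randomized experiments with a known design.

**Theorem 2.** *Suppose that Assumptions 1–3 hold with $I=\{v\}$, and $h\asymp n^{-1/(2s+1)}$. If $v$ is unfolded, let $\tau_n:=n^{-1/2}$ and $\mathscr V:=\mathrm{Var}[\psi_v(W)]$. If $v$ is folded, let $\tau_n:=\sqrt{\log n/n}$ and*
$$
\mathscr V:=\frac{2}{2s+1}\int_{\Sigma_v}\frac{f_X\,e(1-e)\,(\partial_eg_0)^2}{\pi_0\pi_1(\rho_1-\rho_0)^2}\,d\nu_v .\tag{7}
$$
*These are evaluated at $p^\circ$, and $0<\mathscr V<\infty$.*

*(a) Under any sequence of densities with $\|p_n-p^\circ\|_{C^s}\to0$,*
$$
\tau_n^{-1}\{\widehat F(v)-F_{p_n}(v)\}\to_d \mathrm N(0,\mathscr V).
$$

*(b) For every $\delta>0$ and every even loss $\mathcal L\ge0$ that is nondecreasing on $[0,\infty)$,*
$$
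\liminf_{n\to\infty}\ \inf_{\widetilde F}\ \sup_{p\in\mathcal P(\delta)}\mathrm E_p\,\mathcal L\big(\tau_n^{-1}\{\widetilde F-F_p(v)\}\big)\ge \mathrm E\,\mathcal L\big(\mathrm N(0,\mathscr V)\big),
$$
*where the infimum is over all estimators. For bounded continuous losses, $\widehat F(v)$ attains this bound as $n\to\infty$ and then $\delta\downarrow0$.*

**Remark 3.** For $k=1$, the integral in (7) is a sum over the points of tangency with weights $1/|\partial_x\Delta\cdot S_e|$. As an example, let $X$ be uniform, $\pi_1=1/2$, $\rho_0$ and $\rho_1$ constant, $g_0(x,e)=2e$, and
$$
\Delta(x,e)=x-\tfrac12+(e-\tfrac12)^2.
$$
On $(-1/4,1/2)$ we have $F(v)=v+5/12$, so the ITE density is flat and shows no sign of irregularity. Yet every level in this interval is folded, with $\mathscr V=4/\{(2s+1)(\rho_1-\rho_0)^2\}$.

## 4 Inference

The order of the standard error depends on whether $I$ is folded. The following procedure avoids both a test for tangency and a variance estimate.

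**Algorithm 1 (Bootstrap confidence band).** *Take $j=0$ for the CDF or $j=1$ for the density. **Step 1:** Compute $\widehat p$, solve (3), and compute $\widehat F^{(j)}$ from (2). **Step 2:** Draw $n$ observations with replacement and repeat Step 1 with the same $h$, obtaining $\widehat F^{*(j)}$. **Step 3:** Let $\widehat z_j$ be the $1-\alpha$ quantile of $\|\widehat F^{*(j)}-\widehat F^{(j)}\|_I$ given the data. **Step 4:** Report $[\widehat F^{(j)}(v)\pm\widehat z_j]$ for $v\in I$.*

**Theorem 3.** *Suppose that Assumptions 1, 2(a) and 3 hold, and $h\asymp n^{-\kappa}$ with $1/(2s+1)<\kappa<1/(2k+5)$. For small $\delta$ and some $c>0$,*
$$
\sup_{p\in\mathcal P(\delta)}\Big|\Pr\nolimits_p\big[\|\widehat F^{(j)}-F_p^{(j)}\|_I\le\widehat z_j\big]-(1-\alpha)\Big|=O(n^{-c}),\qquad j=0,1.
$$
*Moreover, $\widehat z_0=O_p(\tau_n)$ uniformly, where $\tau_n$ is the applicable rate in the first row of Theorem 1 if $I$ is a point, and in the second row otherwise.*

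Undersmoothing thus costs nothing in rate for the CDF. The density band pays the usual price for it.

## Appendix A Proofs of the results in Section 3

### A.1 Notation and geometric facts

We write $\lesssim$ for inequality up to a constant that is uniform over $p\in\mathcal P(\delta)$, $v\in I$ and small $h$. Here $\delta$ is small and fixed. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure; since $p$ is bounded, they dominate the corresponding norms under $p$. Fix a smooth even $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $[-2,2]$.

The kernel $K_h$ is symmetric, vanishes when its arguments are more than $Ch$ apart, has derivatives of order $i$ bounded by $Ch^{-k-1-i}$, and reproduces polynomials of degree at most $s$. Taylor's theorem and the Poincaré inequality on cubes of side $Ch$ give
$$
\|\Pi\phi-\phi\|_{C^i}\lesssim h^{s-i}\|\phi\|_{C^s},\quad \|\Pi\phi\|_{C^i}\lesssim h^{-i}\|\phi\|_\infty,\quad \|\Pi\phi-\phi\|_1\lesssim h\,\mathrm{TV}(\phi)\tag{8}
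$$
for $i\le3$, where TV is total variation. The second bound also holds for $i=s$.

The Jacobian of (3) in $(\gamma_0,\gamma_1)$ has determinant $q_0q_1\zeta_0\zeta_1$ times the expression in (4). By the implicit function theorem, $\gamma_d$, its inverse, $\partial_e\gamma_d$, $\Delta$, $S$ and $\lambda_z$ are bounded in $C^s$. As $\delta\downarrow0$, they converge uniformly to their values at $p^\circ$, and hence also in $C^{k+2}$ by interpolation. In addition, $(2z-1)\lambda_z\gtrsim1$.

**Lemma 1.** *Let Assumptions 1 and 2(a) hold.*

*(a) For $j\le2$ and continuous $w$, the image of $w\,dx\,de$ under $J_j$ has a density $\mathcal D_j[w]$ on a fixed neighborhood of $I\times\{0\}^j$. It is bounded by $C\|w\|_\infty$ and is jointly continuous in its argument, $w\in C^0$ and $J_j\in C^1$. Moreover, $\mathcal D_0[w](v)=\mu_v(w)$ and $\mathcal D_1[w](v,0)=\nu_v(w)$. Near zero, $\mathcal D_1[w](v,\cdot)$ is the density of $S$ under $w\,d\mu_v$.*

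*(b) There is a smooth vector field $V^\circ$, tangent to all faces of $\mathcal Q$, with $V^\circ\cdot\nabla\Delta\ge1/2$ near $\Delta^{-1}(I)$.*

*(c) For $E\subset M_v$, $\mu_v(E)$ is at most $C/h$ times the volume of the $h$-neighborhood of $E$ in $\mathcal Q$.*

*(d) A neighborhood of $\Delta^{-1}(I)$ is covered by finitely many fixed boxes, on each of which $|\partial_e^j\Delta|\gtrsim1$ for some $1\le j\le k+1$. The equation $\Delta(x,\cdot)=v$ has a bounded number of roots.*

*(e) We have $\mu_v(e(1-e))\gtrsim1$. Either $|S|\gtrsim1$ on $\Delta^{-1}(I)$, or $\nu_v(e(1-e))\gtrsim1$ for all $v\in I$. In the latter case, $\nu_v$-almost every point is interior and has $S_e\ne0$.*

**Proof.** At a point where $J_j=(v,0,\dots,0)$, choose $j+1$ coordinates lying in $(0,1)$ for which the Jacobian is nonsingular. Replacing them by $J_j$ maps a neighborhood in $\mathcal Q$ diffeomorphically onto the product of an open set and a relatively open subset of $[0,1]^{k-j}$. This persists under small $C^1$ changes of $J_j$. Compactness, a partition of unity and a change of variables give (a).

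For (b), glue the constant fields $\partial_l/\partial_l\Delta(m)$, where $l$ is the coordinate chosen at $m$ for $j=0$. For (c), move $E$ along $V^\circ$ for time $ch$. The swept set lies in the $h$-neighborhood and has volume $\gtrsim h\mu_v(E)$. Part (d) follows from the case $j=k+1$ of Assumption 2(a), compactness and Rolle's theorem.

For (e), the charts show that $M_v$ and $\Sigma_v$, when nonempty, have interior parts of positive measure. They also show that the set of folded levels is open in $I$. It is closed by compactness, so it is empty or equal to $I$. Uniformity follows from (a). Finally, $\Sigma_v\cap\partial\mathcal Q$ and $\Sigma_v\cap\{S_e=0\}$ are unions of manifolds of dimension at most $k-2$, and are empty if $k=1$. ∎

Part (a) implies
$$
\mu_v(|S|\le r)\lesssim r,\qquad \int_{|S|\ge r}|S|^{-i}d\mu_v\lesssim\begin{cases}\log(1/r),&i=1,\\ r^{1-i},&i>1.\end{cases}\tag{9}
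$$
Since $\mu_v(S=0)=0$, the area formula gives
$$
\mu_v(w)=\int\sum_{e:\,\Delta(x,e)=v}\frac{w(x,e)}{|S(x,e)|}\,dx,\tag{10}
$$
which proves the second equality in (5). Finally, if $U$ is a $C^1$ vector field tangent to the faces, then
$$
\partial_v\,\mu_v(U\cdot\nabla\Delta)=\mu_v(\operatorname{div}U).\tag{11}
$$
To see this, apply the divergence theorem to $H(\Delta)U$ for smooth $H$ supported near $I$, and use the continuity in Lemma 1(a).

### A.2 Proofs

**Proof of Proposition 1.** Openness follows from the charts above and compactness. For genericity, we use the parametric transversality theorem (Hirsch, 1976, Chapter 3, Theorem 2.7). If a $C^i$ map $(m,\theta)\mapsto\mathbb R^l$ is a submersion and $i>\max(0,\dim m-l)$, then any given value is a regular value in $m$ for almost every $\theta$.

On each open face of $\mathcal Q$, the perturbed $J_j$ is of class $C^{k+2-j}$ and is a submersion in $\theta$. This gives (a). By Hermite interpolation, $(J_1(x,e),J_1(x,e'))$ is also a submersion in $\theta$ when $e\ne e'$. So for almost every $\theta$, the double tangencies form manifolds of dimension at most $(k+2)-4$. This gives (b). ∎

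Write $L_v^{(0)}:=L_v$ and $L_v^{(1)}:=\partial_vL_v$.

**Lemma 2.** *Suppose that $\|\Xi\|_{C^i}\le ah^{-i}$ for $i\le3$, with $a/h^3$ sufficiently small. Then $f_{p+\phi}$ is bounded and Lipschitz on $I$, uniformly, and*
$$
\big|F^{(j)}_{p+\phi}(v)-F^{(j)}_p(v)-L_v^{(j)}(\phi)\big|\lesssim a^2h^{-1-j},\qquad j=0,1.
$$

**Proof.** Let $\gamma^\theta$ solve (3) for $N^\theta:=N+\theta\Xi$, $\theta\in[0,1]$. Both $N^\theta$ and $\gamma^\theta$ are bounded in $C^3$. With dots for derivatives in $\theta$, and functions evaluated at $(x,\gamma^\theta_d)$,
$$
\sum_d\partial_tN^\theta_{dz}\,\dot\gamma_d=-\sum_d\{\Xi_{dz}-e\,\Xi_{dz}(x,1)\},\qquad
\sum_d\partial_tN^\theta_{dz}\,\ddot\gamma_d=-\sum_d\{2\partial_t\Xi_{dz}\,\dot\gamma_d+\partial_t^2N^\theta_{dz}\,\dot\gamma_d^2\}.
$$
Hence $\|\dot\gamma\|_{C^i}\lesssim ah^{-i}$ for $i\le2$, and $\|\ddot\gamma\|_{C^i}\lesssim a^2h^{-1-i}$ for $i\le1$. At $\theta=0$, the first system reads
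$$
(1-\rho_z)\frac{\dot g_0}{\partial_eg_0}+\rho_z\frac{\dot g_1}{\partial_eg_1}=-\frac{R_z\phi}{q_z},\qquad z=0,1.
$$
Its solution satisfies $f_X(\dot g_1-\dot g_0)=-\sum_z\lambda_zR_z\phi$. Thus $\xi:=\Delta_{p+\phi}-\Delta_p$ obeys
$$
\|\xi\|_{C^i}\lesssim ah^{-i}\ \ (i\le2),\qquad \Big\|f_X\xi+\sum_z\lambda_zR_z\phi\Big\|_{C^i}\lesssim a^2h^{-1-i}\ \ (i\le1).\tag{12}
$$

Now let $\mu_v^\theta$ be the level-set measure of $\Delta_\theta:=\Delta+\theta\xi$, and let $V_\theta:=V^\circ/(V^\circ\cdot\nabla\Delta_\theta)$. By (11), $\partial_v\mu_v^\theta(w)=\mu_v^\theta(\operatorname{div}(wV_\theta))$. Since $f_{p+\phi}(v)=\mu_v^1(f_X+\bar\phi)$, this proves the Lipschitz claim. Differentiating $\int H(\Delta_\theta)w$ in $\theta$, for smooth $H$, yields
$$
\int\{\mathbb 1(\Delta_\theta\le v)-\mathbb 1(\Delta\le v)\}w=-\int_0^\theta\mu_v^{\theta'}(w\xi)\,d\theta'.\tag{13}
$$
Differentiating (13) in $v$ gives
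$$
|\mu_v^\theta(w)-\mu_v(w)|\lesssim\|w\xi\|_{C^1}.\tag{14}
$$

Put $w_1:=(f_X+\bar\phi)\xi$. By (13),
$$
F_{p+\phi}(v)-F_p(v)=\int\mathbb 1(\Delta\le v)\,\bar\phi-\int_0^1\mu_v^\theta(w_1)\,d\theta .
$$
Replacing $\mu_v^\theta$ by $\mu_v$ costs $O(a^2/h)$ by (14). Then (12) proves the case $j=0$.

The derivative of the last integrand in $v$ is $\mu_v^\theta(\operatorname{div}(w_1V_\theta))$. Replacing $V_\theta$ by $V_0$ costs at most $C\|w_1(V_\theta-V_0)\|_{C^1}\lesssim a^2/h^2$. Replacing $\mu_v^\theta$ by $\mu_v$ then costs at most $C\|\xi\operatorname{div}(w_1V_0)\|_{C^1}\lesssim a^2/h^2$. Another use of (12) proves the case $j=1$. ∎

The main step is to split the level set at slope $r:=\sqrt h$. Let $\chi_r:=\chi(S/r)$ and $\bar\chi_r:=1-\chi_r$. For $w\ge0$ on $M_v$, define
$$
\Psi[w](W):=\sum_{e:\,\Delta(X,e)=v}\frac{w\lambda_Z}{|S|}(X,e)\,\{\mathbb 1(\epsilon\le e)-e\},\qquad
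A_hw(x):=h^{-k}\int_{|x'-x|\le Ch}w\,d\mu_v(x',e).
$$
The parts of $\psi_v$ near and far from the fold are $\psi^{\rm near}:=\Psi[\chi_r]$ and $\psi^{\rm far}:=\Pr[\Delta\le v\mid X]+\Psi[\bar\chi_r]$.

**Lemma 3.** *(a) $\|\Psi[w]\|_2^2+\|A_hw\|_2^2\lesssim\mu_v(w^2/|S|)$.*

*(b) $\|A_h\mathbb 1(|S|\le2r)\|_2\lesssim1$.*

*(c) $\|\psi^{\rm far}\|_\infty\lesssim1/r$, $\ \|\psi_v-\Pi\psi^{\rm far}\|_1\lesssim r$, and $\|\Pi\psi^{\rm near}\|_2+\|\Pi\psi^{\rm far}-\psi^{\rm far}\|_2\lesssim1$. If $I$ is unfolded, then $\psi^{\rm far}=\psi_v$, and the three bounds improve to $1$, $h$ and $\sqrt h$.*

**Proof.** (a) By (10), the $x$-marginal of $w\,d\mu_v$ has density $\sum_ew/|S|$. This density dominates $|\Psi[w]|$ up to a constant, and $A_hw$ is its convolution with a kernel of bounded integral. The number of roots is bounded, so Cauchy–Schwarz bounds its squared norm by $C\int\sum_ew^2S^{-2}dx=C\mu_v(w^2/|S|)$.

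(b) By Lemma 1(c), the function is at most $Ch^{-1}|E(x)|$, where $|\cdot|$ denotes length and
$$
E(x):=\{e:|\Delta(x,e)-v|\le Ch,\ |S(x,e)|\le Cr\}.
$$
Split $E(x)$ into $E_0(x)$, where $|S_e|\le h$, and sets $E_u(x)$, where $u<|S_e|\le2u$, for $u=h,2h,4h,\ldots\lesssim1$. Lemma 1(a) with $j=1,2$ gives $\int|E_0|\,dx\lesssim h^2r$ and $\int|E_u|\,dx\lesssim hru$.

We claim that $|E_u(x)|\lesssim\sqrt{h/u}$. Only boxes of Lemma 1(d) with $j\ge2$ meet $E(x)$. In such a box, $E_u(x)$ is covered by boundedly many intervals on which $|S_e|\gtrsim u$. This is immediate for $j=2$ and follows from Rolle's theorem for $j\ge3$. On each interval, $|S|\le\sqrt{hu}$ on a set of length $\lesssim\sqrt{h/u}$. On each of the at most two remaining pieces, $|\Delta-v|\le Ch$ on a set of length $\lesssim h/\sqrt{hu}$. This proves the claim.

Consequently,
$$
h^{-2}\int|E_u|^2dx\lesssim h^{-2}\sqrt{h/u}\;hru=\sqrt u,\qquad h^{-2}\int|E_0|^2dx\lesssim r.
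$$
Minkowski's inequality and $\sum_uu^{1/4}\lesssim1$ finish (b).

(c) The first bound follows from Lemma 1(d). By (9), $\|\psi^{\rm near}\|_1\lesssim r$. Also $|\Pi\psi^{\rm near}|\lesssim A_h\mathbb 1(|S|\le2r)$, so (b) bounds its $L^2$ norm. By (8) and $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$, it remains to show that $\mathrm{TV}(\psi^{\rm far})\lesssim1/r$.

The term $\Pr[\Delta\le v\mid X]$ has variation $\lesssim\mathcal H^k(M_v)\lesssim1$. For the other term, take a smooth $\Phi$ with $|\Phi|\le1$ and compact support in the interior of $\mathcal W$. We must bound
$$
\int\Psi[\bar\chi_r]\,\partial_l\Phi=\sum_z\mu_v(\bar\chi_r\lambda_zR_z\partial_l\Phi)
$$
for each coordinate $l$. If $l$ is $t$, then $R_z\partial_l\Phi$ is bounded. If $l$ is a coordinate of $x$, then $R_z\partial_l\Phi=\partial_lR_z\Phi+O(1)$. So each summand equals $\mu_v(\partial_lG)+O(1/r)$, where $G:=\bar\chi_r\lambda_zR_z\Phi$ vanishes on $\partial\mathcal Q$. Applying (11) twice,
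$$
\mu_v(\partial_lG)=\partial_v\mu_v(G\,\partial_l\Delta)=\mu_v\big(\partial_e(G\,\partial_l\Delta/S)\big).
$$
Since $\partial_eR_z\Phi$ is bounded, the last integrand is at most $CS^{-2}\mathbb 1(|S|\ge r)$ in absolute value. Now use (9). In the unfolded case, $\bar\chi_r=1$ near $M_v$, and the same argument gives $\mathrm{TV}(\psi_v)\lesssim1$. ∎

The next lemma supplies the perturbations for the lower bounds.

**Lemma 4.** *For small $b>0$ and $v\in I$, there are mean-zero functions $\varphi_v(W)$, with $\|\varphi_v\|_{C^i}\lesssim b^{-i}$ for $i\in\{0,1,2,3,s\}$, of the following kinds:*

*(i) $\mathrm E\varphi_v^2\lesssim b$ and $|L_v^{(1)}(p\varphi_v)|\gtrsim1$;*

*(ii) if $I$ is folded, $\mathrm E\varphi_v^2\lesssim b$ and $|L_v^{(1)}(p\varphi_v)|\gtrsim b^{-1/2}$;*

*(iii) if $I$ is folded, $\mathrm E\varphi_v^2\lesssim b\log(1/b)$ and $L_v(p\varphi_v)\gtrsim b^{1/2}\log(1/b)$.*

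*In (ii) and (iii), $\mathrm E[\varphi_v\mid X,Z]=0$. If $I$ has positive length, then on a fixed subinterval of positive length, each kind satisfies $\mathrm E[\varphi_v\varphi_{v'}]\le0$ for $|v-v'|\ge4\sqrt b$.*

**Proof.** For (i), center $\chi((\Delta(X,\epsilon)-v)/b)$, whose mean is $O(b)$. Reweighting the population by the function $1+\theta\varphi_v$ of $(X,\epsilon)$ preserves the validity of the instrument and every individual's ITE. It therefore multiplies $f(v)$ by $1+\theta(1-O(b))$. Letting $\theta\to0$ in Lemma 2 gives $L_v^{(1)}(p\varphi_v)=f(v)(1-O(b))$.

For (ii) and (iii), compactness allows us to work with $v$ near a fixed $v_0\in I$. Choose an interior point $m_0\in\Sigma_{v_0}$ with $S_e(m_0)\ne0$. Suppose that $S_e(m_0)>0$; the other case is symmetric. On a small box around $m_0$, $\Delta(x,\cdot)$ is uniformly convex with an interior minimum value $\beta(x)$. We have $\beta\in C^s$ and $\nabla\beta\ne0$, and $S^2\asymp v-\beta$ on the part of $M_v$ in the box.

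Take a smooth $B\ge0$ supported in the box with $B(m_0)>0$. For a smooth $\omega\ge0$ supported in $[b,2\sqrt b]$, let
$$
\varphi_v(W):=\frac{2Z-1}{\pi_Z(X)}\,\omega(v-\beta(X))\,\partial_eB(X,\epsilon).
$$
Then $\mathrm E[\varphi_v\mid X,Z]=0$, $\mathrm E\varphi_v^2\lesssim\int\omega^2$, and $R_z(p\varphi_v)=(2z-1)f_X\,\omega(v-\beta)B$. With $\Lambda:=f_XB(|\lambda_0|+|\lambda_1|)$, equations (5), (10) and (11) give
$$
L_v(p\varphi_v)=\mu_v\big(\omega(v-\beta)\Lambda\big)\asymp\int\frac{\omega(u)}{u^{1/2}}\,du,
$$
$$
-L_v^{(1)}(p\varphi_v)=\mu_v\Big(\omega(v-\beta)\Big\{\frac{\Lambda S_e}{S^2}-\frac{\partial_e\Lambda}{S}\Big\}\Big)\ge c\int\frac{\omega(u)}{u^{3/2}}\,du-C\int\frac{\omega(u)}{u}\,du .
$$
For (ii), take $\omega(u)=\omega_0(u/b)$ with a fixed bump $\omega_0$ on $[1,2]$. For (iii), take $\omega(u)=(b/u)^{1/2}\{1-\chi(u/b)\}\chi(u/\sqrt b)$ for $u>0$.

The covariance claim holds because supports are disjoint; in (i), this refers to the nonnegative functions before centering. ∎

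Let $\ell_{j,v}(W):=L_v^{(j)}(K_h(\cdot,W))$ and $\sigma_j^2(v):=\mathrm{Var}[\ell_{j,v}(W)]$. Note that $\ell_{0,v}=\Pi\psi_v$.

**Lemma 5.** *We have $|\ell_{j,v}|\lesssim h^{-k-1}$ and $|L_v^{(j)}(\Pi\phi-\phi)|\lesssim\mathsf b_j\|\phi\|_{C^s}$. The values of $\mathsf b_j$ and the exact orders of the variances are:*

| | $\mathsf b_0$ | $\sigma_0^2$ | $\mathsf b_1$ | $\sigma_1^2$ |
|---|---|---|---|---|
| Unfolded | $h^{s+1}$ | $1$ | $h^s$ | $h^{-1}$ |
| Folded | $h^{s+1/2}$ | $\log(1/h)$ | $h^{s-1/2}$ | $h^{-2}$ |

**Proof.** The envelope follows from (5), (11) and $\|R_zK_h(\cdot,W)\|_{C^1}\lesssim h^{-k-1}$.

*The CDF.* By orthogonality, $L_v(\Pi\phi-\phi)=\int(\psi_v-\Pi\psi^{\rm far})(\Pi\phi-\phi)$. Lemma 3(c) and (8) give $\mathsf b_0$. By Lemma 3(c), $\sigma_0$ differs from the standard deviation of $\psi^{\rm far}$ by $O(1)$, and by $O(\sqrt h)$ in the unfolded case. The two terms of $\psi^{\rm far}$ are uncorrelated, and the first is bounded. Since $\epsilon$ is uniform and independent of $(X,Z)$,
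$$
\mathrm E\,\Psi[w]^2=\int f_X\sum_z\pi_z\sum_{e,e'}\frac{w\lambda_z}{|S|}(x,e)\,\frac{w\lambda_z}{|S|}(x,e')\,(e\wedge e'-ee')\,dx,\tag{15}
$$
where $e,e'$ range over the roots. All terms are nonnegative. Keeping the diagonal terms for the lower bound, and using Lemma 3(a) for the upper bound,
$$
\mu_v\big(e(1-e)\bar\chi_r^2/|S|\big)\lesssim\mathrm E\,\Psi[\bar\chi_r]^2\lesssim\mu_v(\bar\chi_r^2/|S|).
$$
Lemma 1(a,e) gives the stated orders.

*The density: upper bounds.* Insert $1=\chi_r+\bar\chi_r$ in (5). Differentiate the first part by (11) with $U$ parallel to $V^\circ$. Differentiate the second with $U$ parallel to $\partial_e$, which is allowed because $R_z\phi$ vanishes at $e=0,1$. This gives
$$
|L_v^{(1)}(\phi)|\lesssim\mu_v(|\bar\phi|)+\sum_z\int_{|S|\le2r}\Big\{\frac{|R_z\phi|}r+|\nabla R_z\phi|\Big\}d\mu_v+\sum_z\int_{|S|\ge r}\Big\{\frac{|R_z\phi|}{S^2}+\frac{|\partial_eR_z\phi|}{|S|}\Big\}d\mu_v .\tag{16}
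$$
For a projection error, $\bar\phi$, $R_z\phi$ and $\partial_eR_z\phi$ are $O(h^s)$, while $\nabla R_z\phi$ is $O(h^{s-1})$. By (9), the right side of (16) is $O(rh^{s-1}+h^s/r)=O(h^{s-1/2})$. It is $O(h^s)$ in the unfolded case.

For $\phi=K_h(\cdot,W)$, (16) yields
$$
|\ell_{1,v}|\lesssim h^{-1}A_h\mathbb 1(|S|\le2r)(X)+A_h\big(S^{-2}\mathbb 1(|S|\ge r)\big)(X)+h^{-k-1}\int_{|m-(X,\epsilon)|\le Ch}\frac{\mathbb 1(|S|\ge r)}{|S|}\,d\mu_v(m).
$$
By Lemma 3 and (9), the first two terms have second moments $O(h^{-2})$ and $O(r^{-4})=O(h^{-2})$. A ball of radius $Ch$ has $\mu_v$-measure $O(h^k)$. So by Cauchy–Schwarz and Fubini, the third term has second moment $\lesssim h^{-1}\int_{|S|\ge r}S^{-2}d\mu_v\lesssim h^{-3/2}$. In the unfolded case, the three moments are $0$, $O(1)$ and $O(h^{-1})$.

*The density: lower bound.* Take $\varphi_v$ from Lemma 4 with $b=C_1h$, of kind (i) if $I$ is unfolded and of kind (ii) otherwise. Then $\mathrm{Cov}[\ell_{1,v},\varphi_v]=L_v^{(1)}(\Pi(p\varphi_v))$. This differs from $L_v^{(1)}(p\varphi_v)$ by $O(\mathsf b_1b^{-s})$, which is less than half of $|L_v^{(1)}(p\varphi_v)|$ for a large constant $C_1$. Cauchy–Schwarz gives $\sigma_1^2\gtrsim h^{-1}$ and $\sigma_1^2\gtrsim h^{-2}$, respectively. ∎

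**Lemma 6.** *Let $v$ be folded and satisfy Assumption 2. Put $\Omega:=f_X\,e(1-e)\sum_z\pi_z\lambda_z^2$. If $\|p_n-p^\circ\|_{C^s}\to0$ and $h\to0$, then under $p_n$,*
$$
\sigma_0^2(v)/\log(1/h)\to2\nu_v(\Omega),
$$
*where the limit is evaluated at $p^\circ$.*

**Proof.** By the preceding proof, we may replace $\sigma_0^2$ by $\mathrm E\,\Psi[\bar\chi_r]^2$. In this proof, $\Sigma_v$, $\nu_v$ and $\Omega$ refer to $p^\circ$, and all other objects to $p_n$. Lemma 1(a) gives, for continuous $w$ and fixed $C_1,u_0>0$,
$$
\int_{C_1r\le|S|\le u_0}\frac w{|S|}\,d\mu_v=\{2\nu_v(w)+o(1)\}\log(1/r)=\{\nu_v(w)+o(1)\}\log(1/h).\tag{17}
$$

Call a point of $\Sigma_v$ *simple* if, under $p^\circ$, it is interior, has $S_e\ne0$, and is the only tangency with its value of $x$. Simple points have full $\nu_v$-measure. They form a relatively open set, by compactness and Rolle's theorem. Given $\varepsilon>0$, we can therefore choose a continuous $w:\mathcal Q\to[0,1]$ whose support meets $\Sigma_v$ only in simple points, with $\nu_v(1-w)<\varepsilon$. By Lemma 3(a) and (17),
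$$
\mathrm E\,\Psi[(1-w)\bar\chi_r]^2\lesssim\{\varepsilon+o(1)\}\log(1/h).\tag{18}
$$

By (10) and (15), $\mathrm E\,\Psi[w\bar\chi_r]^2=\mu_v(w\bar\chi_rQ_n/|S|)$, where
$$
Q_n(x,e):=f_X\sum_{e'}(w\bar\chi_r)(x,e')\,\frac{|S(x,e)|}{|S(x,e')|}\,(e\wedge e'-ee')\sum_z\pi_z\lambda_z(x,e)\lambda_z(x,e').
$$
Consider any convergent sequence $m_n=(x_n,e_n)\in M_v\cap\operatorname{supp}w$ with $0\ne S(m_n)\to0$. Its limit $m_0=(x_0,e_0)$ is simple. By Taylor's theorem, $\Delta(x_n,\cdot)=v$ has exactly one other root near $e_0$. That root tends to $e_0$, and the ratio of the two absolute slopes tends to one. All remaining roots have slopes bounded away from zero, since otherwise there would be a second tangency at $x_0$. Hence $Q_n(m_n)$ is bounded, and it tends to $2w(m_0)\Omega(m_0)$ if $|S(m_n)|\ge4r$.

By compactness, for small $u_0$ and large $n$, $Q_n$ is uniformly as close as we wish to $2w\Omega$ on $\operatorname{supp}w\cap\{4r\le|S|\le u_0\}$. The range $r\le|S|\le4r$ contributes $O(1)$ by (9). The range $|S|>u_0$ contributes at most $Cu_0^{-1}\mu_v(1)$, by (10) and Lemma 1(d). Thus (17) gives
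$$
\mathrm E\,\Psi[w\bar\chi_r]^2/\log(1/h)\to2\nu_v(w^2\Omega).
$$
Combine this with (18) by the triangle inequality, and let $\varepsilon\downarrow0$. ∎

**Lemma 7.** *Let $n^{-\kappa}\lesssim h\lesssim(\log n/n)^{1/(2s+1)}$ for some $\kappa<1/(2k+5)$. For some $c>0$, with probability $1-O(1/n)$, uniformly in $v\in I$ and $j\in\{0,1\}$,*
$$
\widehat F^{(j)}(v)-F^{(j)}(v)=\frac1n\sum_{i=1}^n\{\ell_{j,v}(W_i)-\mathrm E\ell_{j,v}\}+O(\mathsf b_j+n^{-1/2-c}).
$$
*On an event of the same probability, the bootstrap sample $(W_i^*)$ satisfies, with conditional probability $1-O(1/n)$,*
$$
\widehat F^{*(j)}(v)-\widehat F^{(j)}(v)=\frac1n\sum_{i=1}^n\{\ell_{j,v}(W_i^*)-\ell_{j,v}(W_i)\}+O(n^{-1/2-c}).
$$
*On these events, the estimators are uniformly Lipschitz on $I$.*

**Proof.** Derivatives of order $i\le4$ of $\int_0^tK_h((x,t',d,z),W)\,dt'$ are bounded by $Ch^{-k-i}\mathbb 1(|x-X|\le Ch)$. Apply Bernstein's inequality on a grid of polynomial size, and use (8) for the bias. With probability $1-O(1/n)$, $\phi=\widehat p-p$ then satisfies the condition of Lemma 2 with $a=C\sqrt{\log n/(nh^k)}$.

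The bound on $\kappa$ gives $a/h^3\to0$ and $a^2/h^2=O(n^{-1/2-c})$. Lemmas 2 and 5 yield the first expansion.

With probability $1-O(1/n)$, every ball of radius $Ch$ contains $O(nh^k)$ of the $X_i$. Given such data, the same Bernstein bound holds for $\widehat p^*-\widehat p$. Apply Lemma 2 to $\widehat p^*-p$ and to $\widehat p-p$, and subtract. ∎

Since $2s+1>2k+5$, Lemma 7 covers every bandwidth in Theorems 1–3.

**Proof of Theorem 2.** (a) By Lemma 5, $\sqrt n\,\mathsf b_0=o(\sigma_0)$ and $|\ell_{0,v}|=o(\sqrt n\,\sigma_0)$ uniformly. Lemma 7 and Lindeberg's theorem give $\sqrt n\{\widehat F(v)-F_{p_n}(v)\}/\sigma_0\to_d\mathrm N(0,1)$.

In the unfolded case, the roots in (6) converge for almost every $x$. So $\sigma_0^2\to\mathscr V$ by Lemma 3(c) and dominated convergence. In the folded case, $\partial_eg_1=\partial_eg_0$ on $\Sigma_v$, so $\Omega$ equals the integrand in (7) there. Lemma 6 and $\log(1/h)\sim\log n/(2s+1)$ give $\sigma_0^2/\log n\to\mathscr V$. Positivity and finiteness follow from Lemma 5.

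(b) Work under $p^\circ$. Let $\varsigma_n$ be the standard deviation of $\Pi\psi^{\rm far}$, and put
$$
\varphi_n:=\frac{\Pi\psi^{\rm far}-\mathrm E\,\Pi\psi^{\rm far}}{\varsigma_n},\qquad p_{n,\theta}:=p^\circ\,(1+\theta\varphi_n/\sqrt n).
$$
By Lemma 3(c) and part (a), $\varsigma_n\sim\tau_n\sqrt{n\mathscr V}$. Since $n^{-1/2}\asymp h^{s+1/2}$, (8) and Lemma 3(c) give, in both cases,
$$
\|\varphi_n/\sqrt n\|_{C^i}=o(h^{s-i}),\qquad i\in\{0,1,2,3,s\}.
$$
So for each fixed $\theta$, $p_{n,\theta}\in\mathcal P(\delta)$ eventually. The score $\varphi_n$ has mean zero and variance one, and is uniformly $o(\sqrt n)$. Hence the family is locally asymptotically normal (LAN) with unit information.

Next,
$$
|L_v(p^\circ\varphi_n)-\varsigma_n|\lesssim\|\psi_v-\Pi\psi^{\rm far}\|_1\|\varphi_n\|_\infty\to0.
$$
The remainder in Lemma 2 is $O(h^{2s-1})=o(n^{-1/2})$. Therefore
$$
\tau_n^{-1}\{F_{p_{n,\theta}}(v)-F_{p^\circ}(v)\}\to\theta\sqrt{\mathscr V}.
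$$
For a LAN family with unit information and a parameter with this expansion, the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the limiting maximal risk below by $\mathrm E\,\mathcal L(\mathrm N(0,\mathscr V))$. Attainment follows from (a), applied to sequences that approach the supremum. ∎

**Proof of Theorem 1.** *Upper bounds.* By Lemma 7, the pointwise error is $O_p(\mathsf b_j+\sigma_j/\sqrt n)$. For the sup-norm, the Lipschitz property reduces $I$ to a grid of mesh $1/n$. Bernstein's inequality then gives $O_p(\mathsf b_j+\sup_v\sigma_j(v)\sqrt{\log n/n})$. With Lemma 5, this yields every entry except the unfolded one in the second row.

In that case, the roots in (6) are Lipschitz in $v$. They enter or leave only at $e\in\{0,1\}$, where their terms vanish. Hence, almost everywhere,
$$
\sup_{|v'-v|\le u}|\psi_{v'}-\psi_v|\lesssim u+\mathbb 1(|\Delta(X,\epsilon)-v|\le u).
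$$
Integration against $|K_h|$ is bounded on $L^2$. So the uniformly bounded class $\{\Pi\psi_v:v\in I\}$ is covered by $O(\varepsilon^{-2})$ brackets of $L^2$ size $\varepsilon$. Its bracketing integral is bounded, and hence so is the expected supremum of its empirical process (van der Vaart, 1998, Corollary 19.35).

*Lower bounds.* The two $n^{-1/2}$ entries follow from Theorem 2(b), whose unfolded case does not use Assumption 2(b). For the others, take $\varphi_v$ from Lemma 4 under $p^\circ$, and let
$$
p_v:=p^\circ(1+\theta\varphi_v),\qquad 0<\theta\le\varepsilon b^s.
$$
For a small constant $\varepsilon$, $p_v\in\mathcal P(\delta)$. By Lemma 2 with $b$ in place of $h$, the target $F^{(j)}(v)$ moves by $\theta L_v^{(j)}(p^\circ\varphi_v)+O(\theta^2b^{-1-j})$. The first term dominates for each kind in Lemma 4.

Use one level $v$ for the pointwise errors. For the sup-norm errors, use $G\asymp b^{-1/2}$ levels spaced $4\sqrt b$ apart. The scores have nonpositive covariances. So the chi-squared divergence of the uniform mixture of the $p_v^{\otimes n}$ from $(p^\circ)^{\otimes n}$ is at most
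$$
G^{-1}\Big\{\exp\big(n\theta^2\max_v\mathrm E\varphi_v^2\big)-1\Big\},\tag{19}
$$
with $G=1$ in the pointwise case. Make the following choices.

| Error | Kind | $b^{2s+1}$ | $\theta/\varepsilon$ | Exponent in (19) |
|---|---|---|---|---|
| CDF, pointwise | (iii) | $1/n$ | $b^s/\sqrt{\log n}$ | $O(\varepsilon^2)$ |
| CDF, sup-norm | (iii) | $1/n$ | $b^s$ | $O(\varepsilon^2\log n)$ |
| Density, pointwise | (i) or (ii) | $1/n$ | $b^s$ | $O(\varepsilon^2)$ |
| Density, sup-norm | (i) or (ii) | $\log n/n$ | $b^s$ | $O(\varepsilon^2\log n)$ |

In every row, (19) is at most one for small $\varepsilon$ and large $n$. Every test of $p^\circ$ against the mixture therefore has error probabilities summing to at least $1/2$. By Lemma 4, each alternative moves the target by at least a constant multiple of the claimed rate. An estimator that is accurate to within half of that distance yields such a test, so the lower bounds follow. ∎

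## Appendix B Proof of the theorem in Section 4

We use Chernozhukov, Chetverikov, and Kato (2017, Propositions 2.1 and 4.3, Lemma A.1) in the following form. Let $U_1,\dots,U_n$ be i.i.d. centered vectors of dimension $O(n)$. Suppose that their coordinates have variances in $[1,C]$ and are bounded by $B_n\ge1$. Let $\Gamma$ be centered Gaussian with the same covariance. Then, uniformly over rectangles, the law of $n^{-1/2}\sum_iU_i$ differs from that of $\Gamma$ by $O((B_n^2\log^7n/n)^{1/6})$. The same holds for its centered empirical bootstrap law, with probability at least $1-1/n$. In addition, $\Pr[\,|\|\Gamma\|_\infty-y|\le u\,]\lesssim u\sqrt{\log n}$ for all $y$ and $u>0$.

**Proof of Theorem 3.** Fix $j$, let $\underline\sigma:=\inf_{v\in I}\sigma_j(v)$, and take a grid of mesh $1/n$ in $I$. Let $U_i$ collect $\{\ell_{j,v}(W_i)-\mathrm E\ell_{j,v}\}/\underline\sigma$ over the grid. By Lemma 5, the conditions above hold with $B_n=Ch^{-k-1}$, and $B_n^2/n$ is polynomially small. In all four cases of Lemma 5,
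$$
\sqrt n\,\mathsf b_j/\underline\sigma\lesssim\sqrt{nh^{2s+1}},
$$
which is also polynomially small.

By Lemma 7, with probability $1-O(1/n)$,
$$
\frac{\sqrt n}{\underline\sigma}\,\|\widehat F^{(j)}-F^{(j)}\|_I=\Big\|n^{-1/2}\sum_iU_i\Big\|_\infty+O(n^{-c}),
$$
and the analogous statement holds for the bootstrap statistic. Let $H_n$ be the CDF of $\|\Gamma\|_\infty$, which is continuous. The Gaussian approximation and the anti-concentration bound show that the CDF of the left side is within $O(n^{-c})$ of $H_n$, after reducing $c$. With probability $1-O(1/n)$, so is the conditional CDF of the bootstrap statistic. On that event,
$$
H_n^{-1}(1-\alpha-Cn^{-c})\le\sqrt n\,\widehat z_j/\underline\sigma\le H_n^{-1}(1-\alpha+Cn^{-c}).
$$
The coverage statement follows, and all constants are uniform over $\mathcal P(\delta)$.

On the same event, for large $n$, $\widehat z_0$ is at most the $1-\alpha/2$ quantile of $\|\widehat F-F\|_I$. The upper bounds for the CDF in Theorem 1 remain valid for the present bandwidth, because the bias is smaller and $\log(1/h)\asymp\log n$. This proves the statement about the width. ∎

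## References

Berry, M. V. (1977). Focusing and twinkling: critical exponents from catastrophes in non-Gaussian random short waves. *Journal of Physics A* 10, 2061–2081.

Chen, X. and W. Y. Gao (2026). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Chernozhukov, V., D. Chetverikov, and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability* 45, 2309–2352.

Chernozhukov, V., I. Fernández-Val, and Y. Luo (2018). The sorted effects method: discovering heterogeneous effects beyond their averages. *Econometrica* 86, 1911–1938.

Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. *Econometrica* 73, 245–261.

Cohen, A., I. Daubechies, and P. Vial (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis* 1, 54–81.

Feng, Q., Q. Vuong, and H. Xu (2020). Estimation of heterogeneous individual treatment effects with endogenous treatments. *Journal of the American Statistical Association* 115, 231–240.

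Golubev, G. K. and B. Y. Levit (1998). Asymptotically efficient estimation in the Wicksell problem. *Annals of Statistics* 26, 2407–2419.

Groeneboom, P. and G. Jongbloed (1995). Isotonic estimation and rates of convergence in Wicksell's problem. *Annals of Statistics* 23, 1518–1542.

Heckman, J. J., J. Smith, and N. Clements (1997). Making the most out of programme evaluations and social experiments. *Review of Economic Studies* 64, 487–535.

Hirsch, M. W. (1976). *Differential Topology*. Springer.

Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Ma, J., V. Marmer, and Z. Yu (2023). Inference on individual treatment effects in nonseparable triangular models. *Journal of Econometrics* 235, 2096–2124.

Ma, J., V. Marmer, and Z. Yu (2025). Inference on the distribution of individual treatment effects in nonseparable triangular models. arXiv:2509.15401.

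Munch, A. and T. A. Gerds (2026). Nonparametric inference for sublevel-set probabilities of conditional average treatment effect functions. arXiv:2605.15373.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* 62, 1349–1382.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Vuong, Q. and H. Xu (2017). Counterfactual mapping and individual treatment effects in nonseparable models with binary endogeneity. *Quantitative Economics* 8, 589–610.
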